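\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\mb}{\mathbf}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\curl}{\mathbf{curl}}

\title{Reduced Basis Convergence for Optimal Control of a Parameterized
Maxwell System: A Short Proof without Adjoint States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the uniform convergence theorem of Antil and Quyen
for reduced basis approximations of a control constrained stationary Maxwell
problem. As in their work, the discrete problems are uniformly coercive, the
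reduced model reproduces the snapshot controls, and the material coefficients
and targets are H\"older continuous in the parameter. The proof compares two
least squares problems and uses no adjoint state. It also removes the factor
$1/2$ from the convergence exponent. No continuity of the charge density is
needed if the optimality systems used by Antil and Quyen hold, which is always
so when the state is observed on the whole domain. Otherwise the bound
contains the modulus of continuity of the charge density, and an example shows
that this term cannot be omitted. Under the same optimality systems we also
prove their a posteriori error equivalence, in a corrected form that includes
the residuals of Gauss's law.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Electromagnetic control problems often have to be solved for many values of
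the material parameters. Reduced basis methods lower the cost by replacing the
finite element space with the span of a few precomputed solutions, the
snapshots. Antil and Quyen \cite{AQ} developed such a method for the
stationary Maxwell system with Gauss's law. Their convergence theorem
\cite[Theorem~5.5]{AQ} bounds the error in the optimal control by
\begin{equation}\label{rate}
C\kappa_N^{\gamma},\qquad
\gamma:=\tfrac12\min\bigl(\gamma^\sigma,\gamma^\epsilon,
2\gamma^{\mb u_d},\gamma^{\mb E_d}\bigr).
\end{equation}
Here $\kappa_N$ is the fill distance of the snapshot parameters, and the four
numbers are the H\"older exponents of the permeability, the dielectric and the
two targets. The theorem assumes uniform coercivity and reproduction of the
snapshot controls. Our purpose is to simplify its proof.

The closest earlier argument is that of Ali and Hinze \cite[\S5]{AH} for
elliptic equations, and \cite{AQ} follows the same plan. Both pass through the
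nearest snapshot (cf.\ \cite{EPR}), so the work lies in the continuity of the
optimal control with respect to the parameter. They obtain it from two adjoint
states and two auxiliary states, in which the control for one parameter drives
the equation for the other. In \cite[Lemma~5.3]{AQ} this leads to three nested
splittings of the error, whose terms are estimated one by one.

We use neither the adjoint nor the auxiliary states. The state is a linear
function of the control plus a gradient that carries the charge, so the
control problem is a least squares problem over a fixed convex set. Comparing
two such problems gives the single inequality \eqref{key}, from which the
theorem follows. Every term on its right side is a product of two small
factors, so no square root is lost. The tools are classical. The comparison is
the perturbation argument for definite quadratic programs, see Daniel
\cite{Daniel}, and Lemma~\ref{stab} is the usual stability estimate for mixed
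problems \cite{Brezzi}. Our contribution is to arrange the Maxwell problem so
that these two tools suffice.

The main result is Theorem~\ref{main}. Under the assumptions above and the
optimality systems of \cite{AQ}, part~(i) gives \eqref{rate}, with $\gamma$
improved to the smallest of the four H\"older exponents. One point needs care.
These optimality systems are stated in \cite{AQ} for every observation set
$D$, but they are equivalent to an orthogonality condition \eqref{G}, which
holds for $D=\Omega$ and can fail otherwise. We therefore list \eqref{G} as a
hypothesis of part~(i). Part~(ii) does without it, at the price of a term that
measures the continuity of the charge density. Example~\ref{ex1} shows that
\eqref{rate} is false if both \eqref{G} and this term are dropped.

We also treat the second principal result of \cite{AQ}, the a posteriori
estimate \cite[Theorem~6.3]{AQ}. Its upper bound fails as stated
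(Example~\ref{ex2}). Theorem~\ref{post} proves the two-sided estimate under
\eqref{G}, with generic constants, after the residuals of Gauss's law are
added.

Section~\ref{s:problem} fixes the problem and Section~\ref{s:prelim} puts it
in least squares form. Section~\ref{s:rb} recalls the reduced basis method.
Convergence is proved in Section~\ref{s:conv}, and the a posteriori estimate
in Section~\ref{s:post}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem formulation}\label{s:problem}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain,
$D\subset\Omega$ measurable, $\cP\subset\mathbb R^p$ compact, and $\alpha>0$.
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm on
$\Omega$, with a subscript for other sets, and $\|\cdot\|_{\curl}$ for the
norm of $\mb H(\curl;\Omega)$. The space $H^1_0(\Omega)$ carries the norm
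$\|\nabla\phi\|$. For all $\mu\in\cP$ the data satisfy
\begin{equation}\label{bounds}
\begin{gathered}
0<\underline\epsilon\le\epsilon(\mu)\le\overline\epsilon,\qquad
0<\underline\sigma\le\sigma(\mu)\le\overline\sigma,\qquad
\underline\rho\le\rho(\mu)\le\overline\rho\qquad\text{a.e. in }\Omega,\\
\|\mb u_d(\mu)\|\le u_d,\qquad \|\mb E_d(\mu)\|_D\le e_d,
\end{gathered}
\end{equation}
and $\nabla\cdot(\epsilon(\mu)\mb E_d(\mu))=\rho(\mu)$ in $D$. As in
\cite[(2.3)]{AQ}, controls obey Gauss's law for every parameter:
\[
\mb U:=\{\mb u\in\mb L^2(\Omega)\mid\nabla\cdot(\epsilon(\mu)\mb u)=0
\ \ \forall\mu\in\cP\},\qquad
\mb U_{ad}:=\{\mb u\in\mb U\mid\underline{\mb u}\le\mb u\le\overline{\mb u}\}.
\]
Here $\underline{\mb u},\overline{\mb u}\in\mathbb R^3$ are such that
$\mb U_{ad}$ is nonempty. Put
\[
a_\mu(\mb E,\mb\Phi):=(\sigma^{-1}(\mu)\nabla\times\mb E,\nabla\times\mb\Phi),
\qquad b_\mu(\mb E,\phi):=(\epsilon(\mu)\mb E,\nabla\phi).
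\]
For finite dimensional spaces $\cE\subset\mb H_0(\curl;\Omega)$ and
$V\subset H_0^1(\Omega)$, consider the problem
\begin{equation}\label{P}\tag{$\mathbb P$}
\min_{(\mb u,\mb E)\in\mb U_{ad}\times\cE}\
\frac12\|\sqrt{\epsilon(\mu)}(\mb E-\mb E_d(\mu))\|_D^2
+\frac\alpha2\|\sqrt{\epsilon(\mu)}(\mb u-\mb u_d(\mu))\|^2
\end{equation}
subject to
\begin{equation}\label{state}
a_\mu(\mb E,\mb\Phi)=(\epsilon(\mu)\mb u,\mb\Phi),\qquad
b_\mu(\mb E,\phi)=-(\rho(\mu),\phi)\qquad
\forall(\mb\Phi,\phi)\in\cE\times V .
\end{equation}
We call $(\cE,V)$ \emph{stable}, with constant $K$, if $\nabla V\subset\cE$
and, for all $\mu\in\cP$,
\begin{equation}\label{coercive}
\|\mb z\|_{\curl}^2\le K\,a_\mu(\mb z,\mb z)\qquad\forall\,
\mb z\in\cD(\mu):=\{\mb z\in\cE\mid b_\mu(\mb z,\phi)=0\ \ \forall\phi\in V\}.
\end{equation}
The finite element and reduced problems are both of this form, so we treat
them together. Throughout, $C$ depends only on $\Omega$, $\alpha$, $K$,
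$\underline{\mb u}$, $\overline{\mb u}$, the bounds \eqref{bounds} and, in
Section~\ref{s:conv}, the constant $L$ in \eqref{holder}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{s:prelim}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Fix a stable pair $(\cE,V)$ and $\mu\in\cP$. By the definition of $\cD(\mu)$,
the splitting $\cE=\cD(\mu)\oplus\nabla V$ holds and is orthogonal for
$(\epsilon(\mu)\,\cdot,\cdot)$.

\subsection{The state system}

\begin{lemma}\label{stab}
Every $\mb e\in\cE$ satisfies
$\|\mb e\|_{\curl}\le K\|a_\mu(\mb e,\cdot)\|_{\cE^*}
+\underline\epsilon^{-1}\|b_\mu(\mb e,\cdot)\|_{V^*}$.
\end{lemma}

\begin{proof}
Write $\mb e=\mb z+\nabla\phi$ with $\mb z\in\cD(\mu)$ and $\phi\in V$. Then
$\|\mb z\|_{\curl}^2\le Ka_\mu(\mb z,\mb z)=Ka_\mu(\mb e,\mb z)$ and
$\underline\epsilon\|\nabla\phi\|^2\le b_\mu(\nabla\phi,\phi)
=b_\mu(\mb e,\phi)$. Add the resulting bounds for $\mb z$ and $\nabla\phi$.
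\end{proof}

For $\mb u\in\mb U$, define $T_\mu\mb u\in\cD(\mu)$ and $\psi_\mu\in V$ by
\begin{equation}\label{Tpsi}
a_\mu(T_\mu\mb u,\mb\Phi)=(\epsilon(\mu)\mb u,\mb\Phi),\qquad
b_\mu(\nabla\psi_\mu,\phi)=-(\rho(\mu),\phi)\qquad
\forall(\mb\Phi,\phi)\in\cE\times V.
\end{equation}
They exist by the Lax--Milgram lemma on $\cD(\mu)$ and on $V$, since both
sides of the first equation vanish for $\mb\Phi\in\nabla V$. By
Lemma~\ref{stab}, the unique solution of \eqref{state} is
\begin{equation}\label{split}
\mb E=T_\mu\mb u+\nabla\psi_\mu,\qquad\text{and}\qquad
\|T_\mu\mb u\|_{\curl}\le C\|\mb u\|,\quad\|\nabla\psi_\mu\|\le C .
\end{equation}

\subsection{Least squares form}

Equip $Y:=\mb L^2(\Omega)\times\mb L^2(D)$ with the product
$\langle(\mb u,\mb E),(\mb v,\mb G)\rangle
:=\alpha(\mb u,\mb v)+(\mb E,\mb G)_D$. Fields in the second slot are
restricted to $D$. Set
\[
A_\mu\mb u:=(\mb u,T_\mu\mb u)\in Y,\qquad
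d_\mu:=(\mb u_d(\mu),\mb E_d(\mu))\in Y.
\]
Then \eqref{P} consists in minimizing
$\frac12\langle\epsilon(\mu)(y-d_\mu),y-d_\mu\rangle$ over
$y=A_\mu\mb u+(\mb 0,\nabla\psi_\mu)$ with $\mb u\in\mb U_{ad}$. This is a
continuous, strongly convex quadratic function of $\mb u$ on a closed convex
set. Hence there is a unique solution $y_\mu=(\mb u^*(\mu),\mb E^*(\mu))$,
and it satisfies
\begin{equation}\label{VI}
\langle g_\mu,A_\mu(\mb v-\mb u^*(\mu))\rangle\ge0\quad
\forall\mb v\in\mb U_{ad},\qquad\text{where }
g_\mu:=\epsilon(\mu)(y_\mu-d_\mu).
\end{equation}
Since $\mb U_{ad}$ is bounded, \eqref{bounds} and \eqref{split} give
$\|y_\mu\|_Y+\|d_\mu\|_Y+\|g_\mu\|_Y\le C$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Reduced basis approach}\label{s:rb}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $(\cE_h,V_h)$ consist of the lowest order N\'ed\'elec space and the
continuous piecewise linear space, with zero boundary conditions, on
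quasi-uniform meshes. For $\mb z\in\cE_h$, let $\nabla H(\mb z)$, with
$H(\mb z)\in V_h$, be the $\mb L^2$ projection of $\mb z$ onto $\nabla V_h$.
The greedy procedure \cite[Algorithm~4.1]{AQ} selects a sample
$\cP_N\subset\cP$ of $N$ points. With $\mb z$ running over the optimal states
and adjoint states at these points, it sets
\[
\cE_N:=\operatorname{span}\{\mb z,\nabla H(\mb z)\},\qquad
V_N:=\operatorname{span}\{H(\mb z)\}.
\]
We write $(\mathbb P_h)$ and $(\mathbb P_N)$ for \eqref{P} on these two pairs,
and mark their solutions by $h$ and $N$.

Both pairs satisfy $\nabla V\subset\cE$. Condition \eqref{coercive} is the
coercivity condition \cite[(3.9)]{AQ}, which is assumed there for the reduced
pair as well. So both pairs are stable in the setting of \cite{AQ}, and this
is the only property of the spaces that our estimates use.\footnote{On a
simply connected Lipschitz polyhedron with connected boundary, the discrete
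Poincar\'e--Friedrichs inequality states that
$\|\mb z\|\le c\|\nabla\times\mb z\|$ for all $\mb z\in\cE_h$ orthogonal to
$\nabla V_h$, with $c$ independent of $h$ \cite[Chapter~7]{Monk}. It implies
\eqref{coercive} for $(\cE_h,V_h)$, because $\mb z\in\cD(\mu)$ minimizes
$\|\sqrt{\epsilon(\mu)}\,\cdot\|$ on $\mb z+\nabla V_h$.}

The analysis in \cite{AQ} rests on the optimality systems
\cite[Theorems~4.2 and~4.3]{AQ}. They say that, for each of the two pairs and
each $\mu$, there is $\mb F^*\in\cE$ with
\begin{subequations}\label{OS}
\begin{gather}
a_\mu(\mb F^*,\mb\Phi)=(\epsilon(\mb E^*-\mb E_d),\mb\Phi)_D,\qquad
b_\mu(\mb F^*,\phi)=0\qquad\forall(\mb\Phi,\phi)\in\cE\times V,\label{OSa}\\
\bigl(\epsilon(\alpha(\mb u^*-\mb u_d)+\mb F^*),\mb v-\mb u^*\bigr)\ge0
\qquad\forall\mb v\in\mb U_{ad}.\label{OSb}
\end{gather}
\end{subequations}
Taking $\mb\Phi=\nabla\phi$ gives
\begin{equation}\label{G}\tag{G}
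\langle g_\mu,(\mb 0,\nabla\phi)\rangle
=(\epsilon(\mb E^*-\mb E_d),\nabla\phi)_D=0\qquad\forall\phi\in V.
\end{equation}
Conversely, under \eqref{G} one solves \eqref{OSa} in the same way as
\eqref{Tpsi}. Then \eqref{OSb} is \eqref{VI}, because
$(\epsilon(\mb E^*-\mb E_d),T_\mu\mb w)_D=a_\mu(\mb F^*,T_\mu\mb w)
=(\epsilon\mb w,\mb F^*)$ for $\mb w\in\mb U$. Thus \emph{\eqref{G} holds
exactly when the optimality system of \cite{AQ} does}. It is automatic for
$D=\Omega$, since then
$b_\mu(\mb E^*,\phi)=-(\rho,\phi)=b_\mu(\mb E_d,\phi)$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Convergence of the reduced controls}\label{s:conv}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

For $\mu^1,\mu^2\in\cP$, a subscript $i$ means evaluation at $\mu^i$. In
\cite[Theorem~5.5]{AQ}, each of $\sigma^{-1}$, $\epsilon$, $\mb u_d$,
$\mb E_d$ is a finite sum $\sum_q\Theta_q(\mu)f_q$. The $f_q$ lie in
$L^\infty$ for the first two and in $\mb L^2$ for the last two. The
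$\Theta_q$ are H\"older continuous with exponents $\gamma^\sigma$,
$\gamma^\epsilon$, $\gamma^{\mb u_d}$, $\gamma^{\mb E_d}$, respectively. Put
\[
\theta:=\min\bigl(\gamma^\sigma,\gamma^\epsilon,\gamma^{\mb u_d},
\gamma^{\mb E_d}\bigr),\qquad\delta:=|\mu^1-\mu^2|^\theta.
\]
As $\cP$ is bounded, there is then a constant $L$ such that
\begin{equation}\label{holder}
\|\sigma_1^{-1}-\sigma_2^{-1}\|_{L^\infty}
+\|\epsilon_1-\epsilon_2\|_{L^\infty}+\|d_1-d_2\|_Y\le L\delta
\qquad\forall\mu^1,\mu^2\in\cP.
\end{equation}
We assume only \eqref{holder}, and not the separable form. In the next two
lemmas $(\cE,V)$ is any stable pair.

\begin{lemma}\label{operator}
For all $\mb u\in\mb U$,
\[
\|(A_1-A_2)\mb u\|_Y\le C\delta\|\mb u\|,\qquad
\|\nabla(\psi_1-\psi_2)\|\le C\bigl(\delta+\|\rho_1-\rho_2\|_{H^{-1}}\bigr).
\]
\end{lemma}

\begin{proof}
By \eqref{Tpsi}, the field $\mb e=(T_1-T_2)\mb u$ satisfies
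\[
a_1(\mb e,\cdot)=((\epsilon_1-\epsilon_2)\mb u,\cdot)
+(a_2-a_1)(T_2\mb u,\cdot),\qquad
b_1(\mb e,\cdot)=(b_2-b_1)(T_2\mb u,\cdot),
\]
and the field $\mb e=\nabla(\psi_1-\psi_2)$ satisfies
\[
a_1(\mb e,\cdot)=0,\qquad
b_1(\mb e,\cdot)=(\rho_2-\rho_1,\cdot)+(b_2-b_1)(\nabla\psi_2,\cdot).
\]
Bound the right sides by \eqref{holder} and \eqref{split}, and apply
Lemma~\ref{stab}.
\end{proof}

\begin{lemma}\label{control}
Let $r:=0$ if \eqref{G} holds at $\mu^1$ and at $\mu^2$, and
$r:=\|\rho_1-\rho_2\|_{H^{-1}}$ otherwise. Then
$\|\mb u^*_1-\mb u^*_2\|\le C(\delta+r)$.
\end{lemma}

\begin{proof}
Put $\mb w:=\mb u_1^*-\mb u_2^*$ and $t:=\|y_1-y_2\|_Y$, so that
$\sqrt\alpha\,\|\mb w\|\le t$. By \eqref{VI} and \eqref{split},
\[
\langle g_1,A_1\mb w\rangle\le0\le\langle g_2,A_2\mb w\rangle,\qquad
y_1-y_2=A_1\mb w+(A_1-A_2)\mb u_2^*+(\mb 0,\nabla(\psi_1-\psi_2)).
\]
Therefore
\begin{equation}\label{key}
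\langle g_1-g_2,y_1-y_2\rangle\le\langle g_2,(A_2-A_1)\mb w\rangle
+\bigl\langle g_1-g_2,\,(A_1-A_2)\mb u_2^*
+(\mb 0,\nabla(\psi_1-\psi_2))\bigr\rangle .
\end{equation}
If \eqref{G} holds at both parameters, the gradient contributes nothing. Next,
\[
g_1-g_2=\epsilon_1(y_1-y_2)
+\bigl[(\epsilon_1-\epsilon_2)(y_2-d_2)-\epsilon_1(d_1-d_2)\bigr],
\]
and the bracket has norm at most $C\delta$ by \eqref{holder}. So the left side
of \eqref{key} is at least $\underline\epsilon t^2-C\delta t$. By
Lemma~\ref{operator}, the right side is at most
$C\delta t+C(t+\delta)(\delta+r)$. Hence $t^2\le C(t+\delta)(\delta+r)$, which
gives $t\le C(\delta+r)$.
\end{proof}

The main result now follows by passing through the nearest snapshot. Let
\[
\kappa_N:=\sup_{\mu\in\cP}\operatorname{dist}(\mu,\cP_N),\qquad
\omega_\rho(s):=\sup_{|\mu^1-\mu^2|\le s}\|\rho_1-\rho_2\|_{H^{-1}}.
\]

\begin{theorem}\label{main}
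As in \cite[Theorem~5.5]{AQ}, let $(\cE_h,V_h)$ and $(\cE_N,V_N)$ be stable
with constant $K$, let \eqref{holder} hold, and let $\mb u_h^*=\mb u_N^*$ on
$\cP_N$.
\begin{enumerate}
\item[(i)] Suppose that $(\mathbb P_h)$ and $(\mathbb P_N)$ obey the
optimality systems \eqref{OS}, or equivalently \eqref{G}, for all $\mu\in\cP$.
This is always true if $D=\Omega$. Then
\[
\sup_{\mu\in\cP}\|\mb u_h^*(\mu)-\mb u_N^*(\mu)\|\le C\kappa_N^\theta
\le C(\operatorname{diam}\cP)^{\theta-\gamma}\kappa_N^\gamma,
\]
with $\gamma$ as in \eqref{rate}.
\item[(ii)] For every measurable $D$, without assuming \eqref{G},
\[
\sup_{\mu\in\cP}\|\mb u_h^*(\mu)-\mb u_N^*(\mu)\|
\le C\bigl(\kappa_N^\theta+\omega_\rho(\kappa_N)\bigr).
\]
\end{enumerate}
The constant $C$ does not depend on $h$, $N$ or the sample.
\end{theorem}

\begin{proof}
Given $\mu\in\cP$, choose $\mu'\in\cP_N$ with $|\mu-\mu'|\le\kappa_N$. Since
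$\mb u_h^*(\mu')=\mb u_N^*(\mu')$,
\[
\|\mb u_h^*(\mu)-\mb u_N^*(\mu)\|\le\|\mb u_h^*(\mu)-\mb u_h^*(\mu')\|
+\|\mb u_N^*(\mu')-\mb u_N^*(\mu)\|.
\]
Apply Lemma~\ref{control} to each term. The last inequality in (i) holds
because $\gamma\le\theta$ and $\kappa_N\le\operatorname{diam}\cP$.
\end{proof}

The following example shows that \eqref{G} cannot be removed from (i), nor
$\omega_\rho$ from (ii).

\begin{example}\label{ex1}
Let $\Omega$ be a cube, $B$ an open ball with $\overline B\subset\Omega$, and
$\epsilon=\sigma=1$. Choose $\psi\in C_c^\infty(\Omega)$ with $\psi=x_1$ on
$B$. The field $\chi_B\nabla\psi=(\chi_B,0,0)$ has nonzero distributional
curl. So there is $\mb Z=\nabla\times\mb\Psi$, with
$\mb\Psi\in\mb C_c^\infty(\Omega)$, such that $(\mb Z,\nabla\psi)_B<0$. Scale
it so that $\mb j:=\nabla\times\nabla\times\mb Z$ satisfies $|\mb j|\le1$.

Let $\mb Z_h:=T\mb j$ and $\psi_h$ be given by \eqref{Tpsi} on $(\cE_h,V_h)$
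with $\rho=\Delta\psi$. These are the Galerkin approximations of the smooth
functions $\mb Z$ and $\psi$. Lemma~\ref{stab}, applied to their differences
from the interpolants, shows that $\mb Z_h\to\mb Z$ and
$\nabla\psi_h\to\nabla\psi$ in $\mb L^2(\Omega)$. Fix $h$ with
\begin{equation}\label{negative}
(\mb Z_h,\nabla\psi_h)_B<0 .
\end{equation}

Now take $D=B$, $\mb u_d=\mb 0$, $\mb E_d=\mb 0$,
$\overline{\mb u}=-\underline{\mb u}=(1,1,1)$ and $\cP=[0,\tau]$. Let
$\rho(0)=\Delta\psi$, and $\rho(\mu)=0$ for $\mu>0$. The assumptions of
Section~\ref{s:problem} hold, since $\rho=0$ in $D$, and \eqref{holder} holds
with $L=0$. For any sample that avoids $0$, all snapshots vanish. Then
$\cE_N=\{\mb 0\}$, $V_N=\{0\}$ and $\mb u_N^*\equiv\mb 0$, so the reduced pair
is stable and reproduces the snapshot controls. But $\mb u_h^*(0)\ne\mb 0$,
for otherwise \eqref{VI} with $\mb v=\mb j$ would contradict \eqref{negative}.
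The error at $\mu=0$ is thus a fixed positive number, while $\kappa_N$ becomes
arbitrarily small if the sample is refined or $\tau$ is decreased.
\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A posteriori error bounds}\label{s:post}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Fix $\mu$ and omit it from the notation. Suppose that \eqref{G} holds for both
problems, so that the adjoint states exist. Define residuals on $\cE_h$ and
$V_h$ by
\begin{align*}
R_{\mb E}&:=(\epsilon\mb u_N^*,\cdot)-a(\mb E_N^*,\cdot),&
r_{\mb E}&:=-(\rho,\cdot)-b(\mb E_N^*,\cdot),\\
R_{\mb F}&:=(\epsilon(\mb E_N^*-\mb E_d),\cdot)_D-a(\mb F_N^*,\cdot),&
r_{\mb F}&:=-b(\mb F_N^*,\cdot),
\end{align*}
and set
$\eta:=\|R_{\mb E}\|_{\cE_h^*}+\|R_{\mb F}\|_{\cE_h^*}
+\|r_{\mb E}\|_{V_h^*}+\|r_{\mb F}\|_{V_h^*}$. We test each error equation
with the other error, as Gaspoz, Kreuzer, Veeser and Wollner do in
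\cite[\S2]{GKVW}. No auxiliary states are then needed.

\begin{theorem}\label{post}
Let $(\cE_N,V_N)\subset(\cE_h,V_h)$ be stable pairs with constant $K$, and let
\eqref{G} hold for both at the given parameter. Then
\[
C^{-1}\eta\le\|\mb u_h^*-\mb u_N^*\|+\|\mb E_h^*-\mb E_N^*\|_{\curl}
+\|\mb F_h^*-\mb F_N^*\|_{\curl}\le C\eta .
\]
\end{theorem}

\begin{proof}
Call the three differences $\mb w$, $\mb e$ and $\mb f$. On $\cE_h$ and $V_h$
they satisfy
\begin{align*}
a(\mb e,\cdot)&=(\epsilon\mb w,\cdot)+R_{\mb E},& b(\mb e,\cdot)&=r_{\mb E},\\
a(\mb f,\cdot)&=(\epsilon\mb e,\cdot)_D+R_{\mb F},& b(\mb f,\cdot)&=r_{\mb F}.
\end{align*}
The lower bound follows from the continuity of the forms. Lemma~\ref{stab}
gives $\|\mb e\|_{\curl}\le C(\|\mb w\|+\eta)$, and then the same bound for
$\mb f$. Test each inequality \eqref{OSb} with the other control and add. This
yields
\[
\alpha\underline\epsilon\|\mb w\|^2\le-(\epsilon\mb w,\mb f)
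=R_{\mb E}(\mb f)-R_{\mb F}(\mb e)-(\epsilon\mb e,\mb e)_D
\le C\eta(\|\mb w\|+\eta).
\]
Hence $\|\mb w\|\le C\eta$, and the upper bound follows.
\end{proof}

The estimator in \cite[Theorem~6.3]{AQ} contains only $R_{\mb E}$ and
$R_{\mb F}$. Its proof applies \eqref{coercive}, in \cite[Lemma~6.2]{AQ}, to
fields that need not lie in $\cD(\mu)$. These two residuals alone do not bound
the error, even for $D=\Omega$.

\begin{example}\label{ex2}
Keep $\Omega$, $B$, $\mb j$, $h$, $\mb Z_h$ and $\psi_h$ from
Example~\ref{ex1}. Take $D=\Omega$, $\cP=[0,1]$, $\sigma=1$, $\rho=0$,
$\underline{\mb u}=\overline{\mb u}=\mb u_d=\mb 0$,
$\epsilon(\mu)=1+\mu\chi_B$ and $\mb E_d(\mu)=-\mb j/\epsilon(\mu)$. All
controls and states vanish, and the first equation in \eqref{OSa} reads
$a(\mb F^*,\cdot)=(\mb j,\cdot)$. The sample $\{0\}$ gives
$\mb F_h^*(0)=\mb Z_h$ and the stable pair
$\cE_N=\operatorname{span}\{\mb Z_h\}$, $V_N=\{0\}$. At $\mu=1$ we find
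$\mb F_N^*=\mb Z_h$ and $R_{\mb E}=R_{\mb F}=0$. However,
$b(\mb Z_h,\psi_h)=(\mb Z_h,\nabla\psi_h)_B\ne0$ by \eqref{negative}, so
$\mb F_h^*\ne\mb F_N^*$.
\end{example}

\begin{thebibliography}{9}

\bibitem{AH}
A.~Ahmad Ali and M.~Hinze,
\emph{Reduced basis methods---an application to variational discretization of
parametrized elliptic optimal control problems},
SIAM J. Sci. Comput., 42 (2020), pp.~A271--A291; arXiv:1808.05687.

\bibitem{AQ}
H.~Antil and T.~N.~T.~Quyen,
\emph{Optimal control of parameterized Maxwell's system: reduced basis,
convergence analysis, and a posteriori error estimates},
arXiv:1908.08846. Statements and numbering refer to the arXiv text.

\bibitem{Brezzi}
F.~Brezzi,
\emph{On the existence, uniqueness and approximation of saddle-point problems
arising from Lagrangian multipliers},
RAIRO Anal. Num\'er., 8 (1974), pp.~129--151.

\bibitem{Daniel}
J.~W.~Daniel,
\emph{Stability of the solution of definite quadratic programs},
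Math. Programming, 5 (1973), pp.~41--53.

\bibitem{EPR}
J.~L.~Eftang, A.~T.~Patera, and E.~M.~R{\o}nquist,
\emph{An ``hp'' certified reduced basis method for parametrized elliptic
partial differential equations},
SIAM J. Sci. Comput., 32 (2010), pp.~3170--3200.

\bibitem{GKVW}
F.~Gaspoz, C.~Kreuzer, A.~Veeser, and W.~Wollner,
\emph{A posteriori error analysis for optimization with PDE constraints},
arXiv:2503.13170, 2025.

\bibitem{Monk}
P.~Monk,
\emph{Finite Element Methods for Maxwell's Equations},
Oxford University Press, 2003.

\end{thebibliography}

\end{document}
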